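\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,amsfonts,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\SR}{\mathbb{S}^{d-1}\times\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hil}{\mathscr{H}}
\newcommand{\Rdn}[1]{\mathscr{R}\{#1\}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\BMO}{\mathrm{BMO}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
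\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{The Sobolev inequality for the representational cost of shallow RePU networks
holds in every dimension except two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representational cost of a function on $\Rd$ is the least total variation of the outer
weights of an infinite width shallow network that represents it. We consider the Rectified
Power Unit (RePU) of integer order $p\ge0$, with polynomials of degree at most $p$ left
unregularized. In odd dimensions the cost of a test function is known to be bounded by the
$L^1$ norm of its derivatives of order $d+p$. We settle the even dimensions. The bound holds
for every even $d\ge4$, as a consequence of a Hardy space estimate for the Radon transform.
It fails for $d=2$ and every $p$: a Baire generic function in $W^{p+2,1}(\R^2)$ has infinite
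cost on every disc. Hence the plane is the only Euclidean space on which no seminorm
$\|D^kf\|_{L^q}$ controls the representational cost.
\end{abstract}

\section{Introduction}

A basic problem in the approximation theory of neural networks is to decide which functions
can be represented when the weights are controlled and the width is not. For \emph{shallow}
networks this problem has been approached through integral representations, see
\cite{AG,Barron,Ito,KKV10,KKK,Ongie,PN,Savarese}.

We consider shallow networks on $\Rd$ of the form
\begin{equation}\label{eq:finite}
\sum_{i=1}^n a_i[\scal{w_i}{x}-b_i]_+^p+P(x),
\qquad w_i\in\Sph^{d-1},\quad a_i,b_i\in\R,
\end{equation}
where $P$ is a polynomial of degree at most $p$. The activation $[t]_+^p=\max(0,t)^p$ is the
\emph{Rectified Power Unit} (RePU). The case $p=1$ is the ReLU, and for $p=0$ we mean the
Heaviside function $\mathbf 1_{t>0}$. When the width is unbounded, the outer weights become
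a measure and $\sum_i|a_i|$ becomes its total variation. The least total variation needed
to represent $f$ is the \emph{representational cost} $R_p(f)$.

For a test function $f$ the cost is given by the Radon transform $\mathscr R$. With
$\gamma_d=\frac1{2(2\pi)^{d-1}}$,
\begin{equation}\label{eq:formula}
R_p(f)=\frac{\gamma_d}{p!}
\begin{cases}
\|\partial_b^{d+p}\Rdn f\|_{L^1(\SR)}, & d\text{ odd},\\[1mm]
\|\Hil\partial_b^{d+p}\Rdn f\|_{L^1(\SR)}, & d\text{ even},
\end{cases}
\end{equation}
where $\Hil$ is the Hilbert transform in the bias variable $b$. The Radon transform is
bounded on $L^1$. In odd dimensions, \eqref{eq:formula} therefore gives a criterion that can
be read off from $f$ itself:
\begin{equation}\label{eq:sobolev}
R_p(f)\le C\,\|D^{d+p}f\|_{L^1(\Rd)}.
\end{equation}
Versions of this estimate appear in \cite{KKV07,KKK} for $p=0$, in \cite{Ongie} for $p=1$,
and in the work of Abdeljawad and Grohs \cite{AG} for odd $p$. All of them assume that $d$
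is odd. In even dimensions the argument breaks down, because $\Hil$ is unbounded on $L^1$.

In this paper we determine whether this parity assumption reflects a property of the
networks or a limitation of the proof. It turns out that it can be removed in every even
dimension but one.

\subsection{Contributions}

Our main result is Theorem \ref{thm:main}. Let $d\ge1$ and $p,k\ge0$ be integers and let
$1\le q\le\infty$. Then an inequality $R_p(f)\le C\|D^kf\|_{L^q}$ holds for all
$f\in C_c^\infty(\Rd)$ if and only if
\[
q=1,\qquad k=d+p,\qquad d\neq2 .
\]
Moreover, if $\Omega$ is $\Rd$ or a bounded Lipschitz domain, then all functions in
$W^{d+p,1}(\Omega)$ have finite cost on $\Omega$ if and only if $d\ne2$. The conditions on
$q$ and $k$ come from translations and dilations. The condition on $d$ rests on the
following two results.

First, Theorem \ref{thm:plane} shows that \eqref{eq:sobolev} is false in the plane for every
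$p$. The failure is local and typical. A residual set of functions in $W^{p+2,1}(\R^2)$
cannot be approximated on any disc by networks \eqref{eq:finite} with $\sum_i|a_i|$ bounded.
The divergence is very slow. For $p\ge1$, every compactly supported function in this space
can be approximated uniformly to accuracy $\varepsilon$ at cost
$O(\log\log(1/\varepsilon))$, see Proposition \ref{prop:loglog}. We do not determine the
exact rate of divergence.

Second, Theorem \ref{thm:hardy} shows that from dimension three on, the Hilbert transform is
harmless after averaging over the directions. There is an absolute constant $C$ such that
\begin{equation}\label{eq:hardyintro}
\int_{\Sph^{d-1}}\|\partial_b^m\Rdn u(w,\cdot)\|_{H^1(\R)}\,dw
\le C\sqrt m\int_{\Sph^{d-1}}\|\partial_w^mu\|_{L^1(\Rd)}\,dw
\end{equation}
for all $d\ge3$, $m\ge1$ and $u\in C_c^\infty(\Rd)$. Here $H^1(\R)$ is the real Hardy space
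and $\partial_w$ is the derivative in the direction $w$. Consequently the odd-dimensional
bound $R_p(f)\le\frac{\gamma_d}{p!}\int\|\partial_w^{d+p}f\|_{L^1}dw$ remains true for even
$d\ge4$, up to a factor $C\sqrt{d+p}$.

By duality, the case $p=0$ also shows that a Koksma--Hlawka inequality in terms of the
half-space discrepancy and $\|D^df\|_{L^1}$ holds exactly when $d\ne2$
(Corollary \ref{cor:disc}).

\subsection{Related work}

Ito \cite{Ito} used the inversion of the Radon transform to represent functions by step and
sigmoid units. K\r{u}rkov\'a, Kainen and Kreinovich \cite{KKK}, and later Kainen,
K\r{u}rkov\'a and Vogt \cite{KKV07}, bounded the variation with respect to half-spaces by
derivatives of order $d$ when $d$ is odd. An integral formula that covers even dimensions is
given in \cite{KKV10}.

Savarese et al.\ \cite{Savarese} computed the cost of univariate ReLU networks. Ongie et
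al.\ \cite{Ongie} found the multivariate formula and deduced \eqref{eq:sobolev} for $p=1$
and odd $d$. Abdeljawad and Grohs \cite{AG} studied RePU networks with $d$ and $p$ odd, and
gave the sufficient condition $f,\Delta^{(d+p)/2}f\in L^1(\Rd)$. Their restriction to odd
dimensions is our starting point. The description of the cost in the Radon domain needs no
parity assumption, see Parhi and Nowak \cite{PN} and Unser \cite{Unser}, and we claim no
novelty for \eqref{eq:formula}.

On bounded domains, several smoothness conditions are known to imply finite cost in all
dimensions. Mao, Siegel and Xu \cite{MSX} treat the $L^2$ Sobolev space of order
$p+(d+1)/2$. He and Tian \cite{HT} compare Sobolev spaces with networks whose weights lie in
Lebesgue spaces, and Li and Wang \cite{LW} obtain sharp embeddings in the quasi-Banach Besov
scale. Estimating each dyadic frequency band separately gives finite cost on
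$B^{d+p}_{1,1}$ for every $d$. This space is strictly smaller than $W^{d+p,1}$, and it does
not detect the difference between $d=2$ and $d=4$.

Inequality \eqref{eq:hardyintro} belongs to the family of $L^1$ estimates that fail for
general functions but hold for derivatives, see Bourgain and Brezis \cite{BB}, Van
Schaftingen \cite{VS} and Stolyarov \cite{Stolyarov}. We derive it from Gustin's boxing
inequality \cite{Gustin} and the truncation method of Maz'ya \cite{Mazya}. A related atomic
decomposition of functions of bounded variation is given in \cite{SSS}.

The planar result is a non-inequality in the spirit of Ornstein \cite{Ornstein}. As in the
laminate constructions of Conti, Faraco and Maggi \cite{CFM}, we repeat one elementary
splitting at finer and finer scales. Here the splitting acts on measures carried by
segments. We combine it with the iterated Venetian blind construction of sets with small
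projections, see Falconer \cite{Falconer}. Related examples, which concern $L^2$ norms of
projections, are due to Martikainen and Orponen \cite{MO}. The new point is that a Venetian
blind can be built inside a gradient of any order, at a price much smaller than the Hardy
norm that it creates.

\subsection{Organization of the Paper}

Section \ref{sec:nets} defines infinite width networks and their cost. Section
\ref{sec:prelim} collects the tools from harmonic analysis. Section \ref{sec:plane} deals
with functions of two variables. Section \ref{sec:high} deals with the other dimensions and
ends with the main theorem. The standard lemmas of Sections \ref{sec:nets} and
\ref{sec:prelim} are proved in the Appendix.

\section{Infinite width RePU networks and their cost}\label{sec:nets}

Throughout, $p\in\N_0$, and a \emph{domain} is a nonempty connected open set. We write
$\Pi_p$ for the polynomials of degree at most $p$, and $\cM^1$ for the finite signed
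measures with the total variation norm. The tensor $D^kf$ of distributional derivatives of
order $k$ carries the Euclidean norm, and $\partial_w^kf=\scal{D^kf}{w^{\otimes k}}$. The
surface measure on $\Sph^{d-1}$ is $dw$, and $\rho_\delta$ is a standard mollifier supported
in the ball of radius $\delta$. The letter $C$ denotes constants that may change from line
to line.

For $\mu\in\cM^1(\SR)$ we define the infinite width network
\begin{equation}\label{eq:net}
\mathtt H^p_\mu(x)=\int_{\SR}
\Big([\scal wx-b]_+^p-\mathbf 1_{b<0}\,(\scal wx-b)^p\Big)\,d\mu(w,b).
\end{equation}
The subtracted term belongs to $\Pi_p$, and it makes the integrand bounded by $|x|^p$.

\begin{definition}
Let $\Omega\subset\Rd$ be a domain and $f\in L^1_{\rm loc}(\Omega)$. The representational
cost of $f$ on $\Omega$ is
\[
R_p(f;\Omega)=\inf\big\{\|\mu\|_{\cM^1}:\ f=\mathtt H^p_\mu+P
\text{ a.e.\ in $\Omega$ for some }P\in\Pi_p\big\},
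\]
with $\inf\emptyset=\infty$. We put $R_p(f)=R_p(f;\Rd)$.
\end{definition}

The cost is a seminorm that may take the value $\infty$, and it increases with $\Omega$. The
next lemma is proved in Appendix \ref{app:cost}.

\begin{lemma}\label{lem:basic}
Let $\Omega$ be a domain and $f\in L^1_{\rm loc}(\Omega)$.
\begin{enumerate}[(i)]
\item If the domains $\Omega_1\subset\Omega_2\subset\cdots$ have union $\Omega$ and
$f_n\to f$ in $L^1_{\rm loc}(\Omega)$, then
$R_p(f;\Omega)\le\liminf_nR_p(f_n;\Omega_n)$.
\item If $\lambda>0$ and $f_\lambda(x)=\lambda^{-p}f(\lambda(x-x_0))$, then
$R_p(f_\lambda;x_0+\lambda^{-1}\Omega)=R_p(f;\Omega)$.
\end{enumerate}
\end{lemma}

In particular, if $R_p(f;\Omega)=\infty$, then $\sum_i|a_i|\to\infty$ along every sequence
of networks \eqref{eq:finite} that converges to $f$ in $L^1_{\rm loc}(\Omega)$.

\begin{remark}
Up to the conventions for the polynomial units and for the decay of the measure, $R_p$ is
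the $p$-th power of the cost that \cite{AG} expresses by measures. Our upper bounds concern
this total variation cost. Our lower bounds also apply when the polynomial units or the
biases are penalized, and, for $p\ge1$, to the penalty
$\sum_i|a_i|^{1/p}\ge(\sum_i|a_i|)^{1/p}$ used in \cite{AG} for finite networks.
\end{remark}

\section{Radon transform and Hardy space}\label{sec:prelim}

\subsection{The Radon transform}

For a finite measure $\nu$ on $\Rd$ and $\xi\ne0$, let $\pi_\xi\nu$ be the image of $\nu$
under $x\mapsto\scal\xi x$. We identify integrable functions with measures. The Radon
transform \cite{Helgason} of $u\in L^1(\Rd)$ is then
\[
\Rdn u(w,\cdot)=\pi_wu,\qquad w\in\Sph^{d-1},
\]
and $\|\pi_wu\|_{L^1}\le\|u\|_{L^1}$. With
$\widehat u(\xi)=\int e^{-i\scal x\xi}u(x)\,dx$ we have
$\widehat{\pi_wu}(\tau)=\widehat u(\tau w)$. This implies
\begin{equation}\label{eq:intertwine}
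\pi_w(\partial_eu)=\scal ew\,\partial_b\pi_wu,\qquad
\pi_w(\Delta u)=\partial_b^2\pi_wu .
\end{equation}
By Plancherel's theorem in polar coordinates, it also implies
\begin{equation}\label{eq:plancherel}
\int_{\Sph^{d-1}}\|\partial_b\pi_wu\|_{L^2(\R)}^2\,dw
=\frac1\pi\int_{\Rd}|\xi|^{3-d}\,|\widehat u(\xi)|^2\,d\xi .
\end{equation}
The following lemma is known \cite{Ongie,PN}. A proof in our normalization is given in
Appendix \ref{app:cost}.

\begin{lemma}\label{lem:formula}
Formula \eqref{eq:formula} holds for all $d\ge1$, $p\ge0$ and $f\in C_c^\infty(\Rd)$.
\end{lemma}

\subsection{The Hardy space and its dual}

The Hardy space $H^1(\R)$ is normed by $\|h\|_{H^1}=\|h\|_{L^1}+\|\Hil h\|_{L^1}$. This norm
is invariant under $h\mapsto\lambda h(\lambda\,\cdot)$ for $\lambda>0$. Hence
$\|\pi_\xi u\|_{H^1}$ depends only on the direction of $\xi$. For a finite measure $h$ on
$\R$ we set
\[
\|h\|_*=\sup\Big\{\int\phi\,dh:\ \phi\in C_c(\R),\ \|\phi\|_{\BMO}\le1\Big\}\in[0,\infty].
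\]
This functional is lower semicontinuous under weak convergence of measures. Fefferman's
inequality \cite{FS} states that
\begin{equation}\label{eq:fefferman}
\|h\|_*\le C\|h\|_{H^1},\qquad h\in H^1(\R).
\end{equation}
The remaining lemmas of this section are proved in Appendix \ref{app:aux}. Their constants
are absolute.

\begin{lemma}\label{lem:atom}
Let $h\in L^2(\R)$ have mean zero and vanish outside an interval of length $\ell$. Then for
every $N\ge2$,
\[
\|h\|_{H^1}\le C\big(\log N\,\|h\|_{L^1}+N^{-1}\ell^{1/2}\|h\|_{L^2}\big).
\]
In particular, $\|h\|_{H^1}\le C\ell^{1/2}\|h\|_{L^2}$.
\end{lemma}

\begin{lemma}\label{lem:test}
There is $C_0>0$ with the following property. If $J\in\N$ and $Z\subset\R$ is a compact set
of measure at most $2^{-J}$, then there is $\phi\in C_c(\R)$ such that
\[
0\le\phi\le J,\qquad \phi=J\text{ on }Z,\qquad
\|\phi\|_{\BMO}\le C_0,\qquad \|\phi\|_{L^3}\le C_0J2^{-J/6}.
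\]
\end{lemma}

\subsection{The boxing inequality}

We use the boxing inequality in the following form.

\begin{lemma}\label{lem:boxing}
Let $d\in\{2,3\}$ and $u\in C_c^\infty(\Rd)$. There are numbers $\lambda_i>0$, cubes $Q_i$
of side $\ell_i$ with $|Q_i|\le16\,|\supp u|$, and functions $u_i$ of bounded variation with
$|u_i|\le\mathbf 1_{Q_i}$, such that $u=\sum_i\lambda_iu_i$ in $L^1(\Rd)$ and
\[
\sum_i\lambda_i\big(\ell_i^{d-1}+\|Du_i\|_{\cM^1}\big)\le C\|Du\|_{L^1}.
\]
\end{lemma}

\section{Bounded norm networks for functions of two variables}\label{sec:plane}

In this section $d=2$. We prove the following result.

\begin{theorem}\label{thm:plane}
Let $p\in\N_0$.
\begin{enumerate}[(i)]
\item There is no constant $C$ such that $R_p(f)\le C\|D^{p+2}f\|_{L^1}$ for all
$f\in C_c^\infty(\R^2)$.
\item The set of $f\in W^{p+2,1}(\R^2)$ such that $R_p(f;\Omega)=\infty$ for every domain
$\Omega\subset\R^2$ contains a dense $G_\delta$ set.
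\end{enumerate}
\end{theorem}

We fix an integer $m\ge1$, which will be $p+2$ in the end. The function that we construct
has an $m$-th gradient made of positive multiples of length measure on segments, together
with an integrable error. The segments are split repeatedly, with an opening angle $s$. Each
round of splittings raises the averaged Hardy norm of the projections by a fixed multiple of
$s$, while the relative increase of the mass and the error is only $o(s)$.

\subsection{Slats and moves}

A \emph{slat} is a triple $\sigma=(I,\nu,a)$, where $I\subset\R^2$ is a closed segment,
$\nu$ is a unit normal of $I$, and $a>0$. Its length $\ell(\sigma)$ is the length of $I$,
and its mass is $|\sigma|=a\,\ell(\sigma)$. It carries the tensor-valued measure
\[
T_\sigma=a\,\nu^{\otimes m}\lambda_I,
\]
where $\lambda_I$ is the length measure on $I$. For a finite family $S$ of slats, which may
overlap, $\ell(S)$, $|S|$ and $T_S$ are the corresponding sums. We write $\bigcup S$ for the
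union of the segments.

\begin{definition}
A \emph{move} from $S$ to a finite family $S'$ with $|S'|\ge|S|$ is a compactly supported
function $g\in L^1(\R^2)$ such that
\[
D^mg=T_{S'}-T_S+E,
\]
where $E$ is a compactly supported function in $L^{3/2}$. The \emph{price} of the move is
$|S'|-|S|+\|E\|_{L^1}$.
\end{definition}

Moves can be applied to subfamilies and performed in succession, by adding the functions
$g$. The total price is at most the sum of the prices. Moves can also be translated, rotated
and multiplied by positive numbers. Replacing $g$ by $\lambda^{m-1}g(\cdot/\lambda)$ dilates
the segments by $\lambda$, keeps their normals and weights, and multiplies the price by
$\lambda$.

Given a move $g$ of a single slat $\sigma$ and $K\in\N$, we define its \emph{refinement}
$g_K$ as follows. Cut $\sigma$ into $K$ equal pieces, and apply to each piece a copy of the
move dilated by $1/K$. Refinement does not increase the price. It replaces each subfamily of
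$S'$ by a family with the same normals, the same total length and the same total mass. It
does not increase the measure of any projection of such a subfamily. The new slats lie
within distance $O(1/K)$ of $\sigma$. Finally, $\|g_K\|_{L^1}\le K^{-m}\|g\|_{L^1}$ and
$\|D^mg_K\|_{\cM^1}\le\|D^mg\|_{\cM^1}$, and the supports stay bounded. Therefore
\begin{equation}\label{eq:weak}
D^mg_K\to0\quad\text{weakly as }K\to\infty .
\end{equation}

The whole construction is generated by one move, which opens a slat into a kite.

\begin{lemma}\label{lem:kite}
For every $\varepsilon\in(0,1)$ there is $s\in(0,\frac1{10}]$ with $2ms^2\le1$ and with the
following property. If $0<\alpha\le s$, then every slat $\sigma$ can be moved, at a price at
most $\varepsilon\alpha|\sigma|$, to four slats whose normals are obtained by rotating the
normal of $\sigma$ through $\alpha$, $-\alpha$, $s$ and $-s$. None of them is longer than
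$\sigma$. The first two, denoted by $\sigma^+$ and $\sigma^-$, satisfy
\begin{equation}\label{eq:kite}
\ell(\sigma^\pm)=\frac{\ell(\sigma)}{2\cos\alpha},\qquad
\frac12\Big(1-\frac\alpha s\Big)|\sigma|\le|\sigma^\pm|\le\frac12|\sigma| .
\end{equation}
\end{lemma}

\begin{proof}
We write points as $(x,y)$. It suffices to treat the slat with $I=[-1,1]\times\{0\}$,
$\nu=(0,1)$ and $a=1$, for which $|\sigma|=2$.

\emph{Step 1: bending the slat.}
Let
\[
\psi(x)=[1-|x|]_+=\tfrac12|x+1|+\tfrac12|x-1|-|x|.
\]
For $|\tau|\le\frac15$ the graph of $\tau\psi$ has the three vertices $(\pm1,0)$ and
$(0,\tau)$. Fix a function $\Gamma$ that is positively homogeneous of degree one, smooth
away from the origin, and equal to $|x|$ on $\{|y|\le|x|\}$. Fix also
$\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Define
\begin{gather*}
\Psi_\tau(x,y)=\tfrac12\Gamma(x+1,y)+\tfrac12\Gamma(x-1,y)-\Gamma(x,y-\tau),\\
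F_\tau=\frac{(y-\tau\Psi_\tau)^{m-1}}{(m-1)!}\,\mathbf 1_{y>\tau\psi(x)},
\qquad f_\tau=\chi(y)\,(F_\tau-F_0).
\end{gather*}
If $|y|\le2$ and $|x|\ge3$, then $\Psi_\tau=\psi=0$. Thus $f_\tau$ has compact support.

We record two local descriptions of $F_\tau$.
\begin{enumerate}[(a)]
\item The function $\tau\psi$ has Lipschitz constant less than one. Hence
$\Psi_\tau(x,y)=\psi(x)$ near each point of its graph other than the vertices. Near such a
point $F_\tau=[y-\tau\psi(x)]_+^{m-1}/(m-1)!$ with $\psi$ affine. There $D^mF_\tau$ is the
measure $(-\tau\psi'(x),1)^{\otimes m}\,dx$ carried by the graph.
\item Let $(x',y')$ be coordinates centred at a vertex. Within distance $\frac14$ of it,
\[
y-\tau\Psi_\tau=y'+\tau\Gamma'(x',y').
\]
Here $\Gamma'=\Gamma$ at $(0,\tau)$, and $\Gamma'=-\frac12(\Gamma\mp x')$ at $(\pm1,0)$. In
particular, $F_\tau$ is positively homogeneous of degree $m-1$ near each vertex.
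\end{enumerate}
Let $S_\tau$ consist of the two slats that carry
$(-\tau\psi'(x),1)^{\otimes m}dx$ over $[-1,0]$ and over $[0,1]$, with upward normals. Put
\[
G_\tau=\chi(y)\,\frac{(y-\tau\Psi_\tau)^{m-1}-y^{m-1}}{(m-1)!},\qquad
E_\tau=\mathbf 1_{y>\tau\psi(x)}\,D^mG_\tau,
\]
where the derivative is taken pointwise, away from the vertices. Let $r$ be the distance to
the nearest vertex. Expanding the power in (b) gives $|E_\tau|\le C_m|\tau|/r$ for
$r\le\frac14$, because the term that does not contain $\tau\Gamma'$ is a polynomial of
degree $m-1$. For $r>\frac14$ we have $|E_\tau|\le C_m|\tau|$. Also, $E_\tau$ vanishes
outside $[-3,3]\times[-2,2]$. So the functions $E_\tau/\tau$ are bounded in $L^{3/2}$.

We claim that
\begin{equation}\label{eq:bend}
D^mf_\tau=T_{S_\tau}-T_\sigma+E_\tau .
\end{equation}
The function $f_\tau-G_\tau\mathbf 1_{y>\tau\psi(x)}$ is piecewise polynomial of degree less
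than $m$. Together with (a), this proves \eqref{eq:bend} away from the vertices. The
contributions of $F_\tau$ and $F_0$ on the rays $\{|x|>1,\ y=0\}$ cancel. Near a vertex, the
difference of the two sides is supported at that vertex, and by (b) it is homogeneous of
degree $-1$. Derivatives of the Dirac measure in the plane have degree at most $-2$, so the
difference is zero. This proves \eqref{eq:bend}.

As $\tau\to0$ from either side, $G_\tau/\tau$ converges with all derivatives, locally
uniformly off the $x$-axis, to $\partial_\tau G_\tau|_{\tau=0}$. Hence $E_\tau/\tau$
converges almost everywhere. By the $L^{3/2}$ bound and Vitali's theorem, it converges in
$L^1$. Consequently
\[
\omega(t):=\sup_{0<|\tau_1|,|\tau_2|\le t}
\Big\|\frac{E_{\tau_1}}{\tau_1}-\frac{E_{\tau_2}}{\tau_2}\Big\|_{L^1}\longrightarrow0
\qquad\text{as }t\to0 .
\]

\emph{Step 2: cancelling the error of first order.}
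Choose $s\le\frac1{10}$ so small that $2ms^2\le1$ and $2ms+\omega(\tan s)\le\varepsilon$.
Put
\[
\tau=\tan\alpha,\qquad t=\tan s,\qquad \eta=\frac\tau{t+\tau},\qquad
g=(1-\eta)f_\tau+\eta f_{-t}.
\]
Then $\frac\alpha{4s}\le\eta\le\frac\alpha s$ and $(1-\eta)\tau=\eta t\le2\alpha$. By
\eqref{eq:bend}, $D^mg=T_{S'}-T_\sigma+E$. Here $S'$ consists of the slats of $S_\tau$ with
weights multiplied by $1-\eta$, and of the slats of $S_{-t}$ with weights multiplied by
$\eta$. The error satisfies
\[
\|E\|_{L^1}=\eta t\,\Big\|\frac{E_\tau}\tau-\frac{E_{-t}}{-t}\Big\|_{L^1}
\le\alpha\,\omega(t)\,|\sigma| .
\]
The normals and the lengths are as stated. The first two slats have mass
$\frac12(1-\eta)(\cos\alpha)^{-m}|\sigma|$ each, and the other two have mass
$\frac12\eta(\cos s)^{-m}|\sigma|$ each. Since
$(\cos\alpha)^m\ge1-m\alpha^2/2\ge1-\eta$, we obtain \eqref{eq:kite}. Finally,
$1\le(\cos\theta)^{-m}\le1+m\theta^2$ for $|\theta|\le s$. Therefore
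\[
0\le|S'|-|\sigma|\le m(\alpha^2+\eta s^2)|\sigma|\le2ms\,\alpha|\sigma| ,
\]
and the price is at most $\varepsilon\alpha|\sigma|$.
\end{proof}

\subsection{Venetian blinds}

From now on, $\varepsilon$ and $s$ are as in Lemma \ref{lem:kite}. The \emph{angle} of a
slat is the angle through which its normal is rotated from that of the initial slat
$\sigma$. A kite turns equal masses in opposite directions. To turn nearly all of the mass
in one direction, we follow the gambler who doubles the stake after each loss.

\begin{lemma}\label{lem:turn}
Let $J\in\N$ and $\beta=2^{-J}s$. Every slat $\sigma$ can be moved, at a price at most
$\varepsilon J\beta|\sigma|$, to a family of slats with angles in $[-2s,2s]$. This family
contains a subfamily $G$ of slats of angle $\beta$ such that
\[
\ell(G)\le\ell(\sigma),\qquad
\big(1-(J+1)2^{-J}\big)|\sigma|\le|G|\le|\sigma| .
\]
\end{lemma}

\begin{proof}
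Let $\sigma_0=\sigma$. For $i=0,\dots,J-1$, apply Lemma \ref{lem:kite} to $\sigma_i$ with
$\alpha=2^i\beta$, and put $\sigma_{i+1}=\sigma_i^-$. Then $\sigma_i$ has angle
$-(2^i-1)\beta$. So every $\sigma_i^+$ has angle $\beta$, and all angles lie in $[-2s,2s]$.
Let $G=\{\sigma_0^+,\dots,\sigma_{J-1}^+\}$.

By \eqref{eq:kite}, $|\sigma_i|\le2^{-i}|\sigma|$. Hence each of the $J$ moves has price at
most $\varepsilon\beta|\sigma|$. Moreover,
\[
0\le|\sigma_i|-|\sigma_i^+|-|\sigma_{i+1}|\le\frac{2^i\beta}s|\sigma_i|\le2^{-J}|\sigma| .
\]
Summing over $i$ and using $|\sigma_J|\le2^{-J}|\sigma|$ gives the bounds for $|G|$.

For $0\le\alpha\le\frac1{10}$ we have $1/\cos\alpha\le e^{\alpha^2}$. It follows that
\[
\frac{\ell(\sigma_i^+)}{\ell(\sigma)}
=2^{-i-1}\prod_{l=0}^i\frac1{\cos(2^l\beta)}
\le2^{-i-1}\big(1+2\cdot4^i\beta^2\big).
\]
The sum over $i<J$ is at most $1-2^{-J}+2^J\beta^2=1-2^{-J}(1-s^2)\le1$.
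\end{proof}

Repeating this move sweeps an arc of directions. In each direction of the arc, half of the
mass projects to an exponentially small set.

\begin{lemma}\label{lem:blind}
Let $J\ge3$ and let $\sigma$ be a slat with $\ell(\sigma)\le1$. There are a move of $\sigma$
to a family $S'$, at a price at most $\frac12\varepsilon s|\sigma|$, a subfamily
$G\subset S'$ with $|G|\ge\frac12|\sigma|$, and an arc $\Theta\subset\Sph^1$ with
\[
\frac s{4(J+1)}\le|\Theta|\le\frac s{2(J+1)},
\]
such that the following hold for every $w\in\Theta$.
\begin{enumerate}[(i)]
\item The set $Z_w=\{\scal wz:z\in\bigcup G\}$ has measure at most $2^{-J}$.
\item The normal $\nu'$ of every slat in $S'$ satisfies $\scal{\nu'}w>0$. For the slats in
$G$ it satisfies $\scal{\nu'}w^m\ge\frac12$.
\end{enumerate}
Every refinement of this move has the same properties, with the same arc $\Theta$.
\end{lemma}

\begin{proof}
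Let $\beta=2^{-J}s$ and $n=\lfloor2^J/(2(J+1))\rfloor\ge1$. Let $\Theta$ consist of the
rotations of the normal of $\sigma$ through the angles in $[0,n\beta]$. Its length
$n\beta$ satisfies the stated bounds.

We construct families $G_0=\{\sigma\},G_1,\dots,G_n$. Given $G_0,\dots,G_l$, put
$r_k=\beta/(2\,\#G_k)$ for $k\le l$. Apply to every slat of $G_l$ a refinement of the move in
Lemma \ref{lem:turn}, and let $G_{l+1}$ collect the distinguished subfamilies. We take the
refinements so fine that every point of $\bigcup G_{l+1}$ lies within distance
$2^{-l-1}\min_{k\le l}r_k$ of $\bigcup G_l$. The other new slats are not moved again. Let
$S'$ be the final family and $G=G_n$.

All slats of $G_k$ have angle $k\beta$, and $\ell(G_k)\le1$ and $|G_k|\le|\sigma|$. The total
price is at most $n\varepsilon J\beta|\sigma|\le\frac12\varepsilon s|\sigma|$. Furthermore,
\[
|G|\ge\big(1-n(J+1)2^{-J}\big)|\sigma|\ge\tfrac12|\sigma| .
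\]

Let $w\in\Theta$ have angle $\theta$, and choose $k\in\{0,\dots,n\}$ with
$|\theta-k\beta|\le\beta$. Under $z\mapsto\scal wz$, the slats of $G_k$ are mapped to
$\#G_k$ intervals of total length at most $\beta$. By construction, $\bigcup G$ lies within
distance $r_k$ of $\bigcup G_k$. Hence
\[
|Z_w|\le\beta+2r_k\,\#G_k=2\beta\le2^{-J},
\]
which is (i). Every normal in $S'$ makes an angle of at most $4s$ with $w$. The normals in
$G$ make an angle of at most $s$ with $w$, and $(\cos s)^m\ge1-ms^2/2\ge\frac12$. This gives
(ii). The last assertion follows from the properties of refinement.
\end{proof}

\subsection{Growth of the cost}

For a compactly supported tensor-valued measure $T$ and $w\in\Sph^1$, let
$T^w=\pi_w\scal T{w^{\otimes m}}$. If $f$ has compact support and $D^mf$ is a measure, put
\[
\cN(f)=\int_{\Sph^1}\|(D^mf)^w\|_*\,dw .
\]
The integrand is a supremum of continuous functions of $w$, so it is measurable. For smooth
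$f$ we have $(D^mf)^w=\partial_b^m\pi_wf$ by \eqref{eq:intertwine}.

The arc in Lemma \ref{lem:blind} has length of order $s/J$, and the test functions of Lemma
\ref{lem:test} have height $J$. The product does not depend on $J$. We may therefore take
$J$ so large that all earlier moves become negligible on the arc.

\begin{lemma}\label{lem:gain}
Let $f$ be zero or a finite sum of moves, with $\cN(f)<\infty$. Let $\sigma$ be a slat with
$\ell(\sigma)\le1$. Then there is a move $g$ of $\sigma$ to slats of length at most one, at a
price at most $\frac12\varepsilon s|\sigma|$, such that
\[
\cN(f+g)\ge\cN(f)+\frac{s|\sigma|}{40C_0}.
\]
\end{lemma}

\begin{proof}
Put $\kappa(w)=\|(D^mf-T_\sigma)^w\|_{L^{3/2}(\R)}$. We first check that $\kappa$ is
integrable. If $w$ makes an angle $\theta$ with the normal of a segment $I$, then
\[
\|\pi_w\lambda_I\|_{L^{3/2}}=|I|^{2/3}|\sin\theta|^{-1/3}.
\]
By H\"older's inequality, the projections of a compactly supported $L^{3/2}$ function are
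bounded in $L^{3/2}(\R)$. The measure $D^mf-T_\sigma$ is a finite sum of terms of these two
types, so $\kappa\in L^1(\Sph^1)$.

Take the move of Lemma \ref{lem:blind} with parameter $J$, and let $g_K$ be its refinement.
It is composed of subdivisions and kites, so it creates no slat longer than $\sigma$. Write
$D^mg_K=T_{S'}-T_\sigma+E$. Then
$\|E\|_{L^1}\le\frac12\varepsilon s|\sigma|\le\frac1{20}|\sigma|$.

For $w\in\Theta$, let $\phi$ be the function that Lemma \ref{lem:test} gives for $Z_w$. By
Lemma \ref{lem:blind}(ii), every slat of $S'$ contributes a nonnegative measure to
$T_{S'}^w$. The slats of $G$ contribute mass at least $\frac14|\sigma|$, all of it on $Z_w$.
Hence
\begin{align*}
C_0\|(D^m(f+g_K))^w\|_*
&\ge\int\phi\,dT_{S'}^w+\int\phi\,dE^w+\int\phi\,d(D^mf-T_\sigma)^w\\
&\ge\frac{J|\sigma|}4-\frac{J|\sigma|}{20}-C_0J2^{-J/6}\kappa(w).
\end{align*}
Integration over $\Theta$ gives, for every $K$,
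\[
\int_\Theta\|(D^m(f+g_K))^w\|_*\,dw
\ge\frac{J}{J+1}\cdot\frac{s|\sigma|}{20C_0}-J2^{-J/6}\|\kappa\|_{L^1}.
\]
As $J\to\infty$ we have $|\Theta|\to0$, and hence $\int_\Theta\|(D^mf)^w\|_*\,dw\to0$. So we
can fix $J$ such that, for every $K$,
\[
\int_\Theta\|(D^m(f+g_K))^w\|_*\,dw
\ge\int_\Theta\|(D^mf)^w\|_*\,dw+\frac{s|\sigma|}{30C_0}.
\]
On the remaining directions, \eqref{eq:weak}, lower semicontinuity and Fatou's lemma give
\[
\liminf_{K\to\infty}\int_{\Sph^1\setminus\Theta}\|(D^m(f+g_K))^w\|_*\,dw
\ge\int_{\Sph^1\setminus\Theta}\|(D^mf)^w\|_*\,dw .
\]
Thus $g=g_K$ has the required properties when $K$ is large.
\end{proof}

\begin{proposition}\label{prop:failure}
For every $m\ge1$ and $M>0$ there is $f\in C_c^\infty(\R^2)$ such that
\[
\|D^mf\|_{L^1}\le4\qquad\text{and}\qquad
\int_{\Sph^1}\|\partial_b^m\pi_wf\|_{H^1}\,dw\ge M .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and the corresponding $s$. Let $f_0=0$, and let $S_0$ consist of
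one slat of length one and mass one. Given $f_k$ and $S_k$, apply Lemma \ref{lem:gain} to the
slats of $S_k$ one after another, each time adding the move to the current function. This
produces $f_{k+1}$ and $S_{k+1}$.

We have $D^mf_k=T_{S_k}-T_{S_0}+E^{(k)}$, where $E^{(k)}$ is the sum of the errors. Masses
do not decrease, so $|S_k|\ge1$. By induction,
\[
|S_k|+\|E^{(k)}\|_{L^1}\le\Big(1+\frac{\varepsilon s}2\Big)^k,
\qquad \cN(f_k)\ge\frac{ks}{40C_0}.
\]
Take $k=\lfloor2/(\varepsilon s)\rfloor$. Then $F=f_k$ satisfies
\[
\|D^mF\|_{\cM^1}\le1+e<4,\qquad \cN(F)\ge\frac1{40C_0\varepsilon}.
\]
If $\cN$ becomes infinite at some stage, we stop there. The current function $F$ then
satisfies the same two inequalities.

The functions $F*\rho_\delta$ belong to $C_c^\infty(\R^2)$ and satisfy
$\|D^m(F*\rho_\delta)\|_{L^1}\le4$. Lower semicontinuity and Fatou's lemma give
$\liminf_{\delta\to0}\cN(F*\rho_\delta)\ge\cN(F)$. Since $\varepsilon$ is arbitrary, the
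claim follows from \eqref{eq:fefferman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Let $m=p+2$. For $f\in C_c^\infty(\R^2)$, Lemma \ref{lem:formula} gives
\[
\int_{\Sph^1}\|\partial_b^m\pi_wf\|_{H^1}\,dw
\le2\pi\|D^mf\|_{L^1}+\frac{p!}{\gamma_2}R_p(f).
\]
So (i) follows from Proposition \ref{prop:failure}.

For (ii), fix a disc $B=B(x_0,r)$ and $n\in\N$. The set
\[
A_{B,n}=\{f\in W^{m,1}(\R^2):R_p(f;B)\le n\}
\]
is convex and symmetric, and it is closed by Lemma \ref{lem:basic}(i). Suppose that it has
an interior point. Then it contains a ball about the origin, so
$R_p(f;B)\le C\sum_{k\le m}\|D^kf\|_{L^1}$ for all $f\in W^{m,1}(\R^2)$. We apply this to
$\lambda^{-p}f(\lambda(\cdot-x_0))$ with $f\in C_c^\infty(\R^2)$. By Lemma
\ref{lem:basic}(ii),
\[
R_p\big(f;B(0,\lambda r)\big)\le C\sum_{k\le m}\lambda^{k-m}\|D^kf\|_{L^1}.
\]
Letting $\lambda\to\infty$ and using Lemma \ref{lem:basic}(i), we get
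$R_p(f)\le C\|D^mf\|_{L^1}$. This contradicts (i).

Thus every $A_{B,n}$ is nowhere dense. Every domain contains a disc with rational centre and
radius, so Baire's theorem proves (ii).
\end{proof}

\begin{remark}
For the ReLU, a second hidden layer removes the obstruction. The function
$k(x)=[\min(x_1,x_2)]_+=\big[[x_1]_+-[x_1-x_2]_+\big]_+$ is a fundamental solution of
$\partial_1\partial_2(\partial_1+\partial_2)$. So every compactly supported
$f\in W^{3,1}(\R^2)$ is an integral of translates of $k$, with outer weights of total
variation at most $2\|D^3f\|_{L^1}$. By Theorem \ref{thm:plane} and a cutoff, some of these
functions have infinite cost with one hidden layer.
\end{remark}

We close the section by showing that the divergence is at most doubly logarithmic.

\begin{proposition}\label{prop:loglog}
Let $f\in W^{p+2,1}(\R^2)$ be supported in the unit disc, and let $0<\delta<\frac1{100}$.
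Then
\[
R_p(f*\rho_\delta)\le C_p\log\log(1/\delta)\,\|D^{p+2}f\|_{L^1}.
\]
If $p\ge1$, then also $\|f-f*\rho_\delta\|_{L^\infty}\le C_p\delta\|D^{p+2}f\|_{L^1}$.
\end{proposition}

\begin{proof}
The second claim follows from $\|\partial_if\|_{L^\infty}\le\|\partial_1\partial_2\partial_if\|_{L^1}$
and Poincar\'e's inequality. For the first claim, Lemma \ref{lem:basic}(i) allows us to
assume that $f$ is smooth and supported in $B(0,2)$. We have
$\partial_b^{p+2}\pi_wf=\partial_b\pi_w(\partial_w^{p+1}f)$. By Lemma \ref{lem:formula}, it is
therefore enough to prove
\[
\int_{\Sph^1}\|\partial_b\pi_w(u*\rho_\delta)\|_{H^1}\,dw\le C\log\log(1/\delta)\,\|Du\|_{L^1}
\]
for each partial derivative $u$ of $f$ of order $p+1$.

Let $v$ be one of the pieces $u_i$ in Lemma \ref{lem:boxing}, and let $\ell\le C$ be the side
of its cube. Put $V=\ell+\|Dv\|_{\cM^1}$ and $h_w=\partial_b\pi_w(v*\rho_\delta)$. It
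suffices to show that $\int\|h_w\|_{H^1}dw\le CV\log\log(1/\delta)$, and then to sum over the
pieces. The function $h_w$ has mean zero, vanishes outside an interval of length
$2(\ell+\delta)$, and satisfies $\|h_w\|_{L^1}\le V$.

If $\ell\le\delta$, then $\|h_w\|_{L^2}\le CV\delta^{-1/2}$ by Young's inequality. Lemma
\ref{lem:atom} gives $\|h_w\|_{H^1}\le CV$.

Let $\ell>\delta$. Since $|v|\le1$, we have $\|v(\cdot+z)-v\|_{L^2}^2\le2|z|V$. Taking
$z=(1/r,0)$ and $z=(0,1/r)$ and using Plancherel's theorem, we get
\[
\int_{r\le|\xi|\le2r}|\xi|\,|\widehat v(\xi)|^2\,d\xi\le CV\qquad\text{for all }r>0 .
\]
The same integral over $\{|\xi|\le1/\ell\}$ is at most $C\ell^{-1}\|v\|_{L^2}^2\le CV$. Since
$|\widehat{\rho_\delta}(\xi)|\le C/(1+\delta|\xi|)$, identity \eqref{eq:plancherel} yields
$\int\|h_w\|_{L^2}^2\,dw\le CV\log(1/\delta)$. Hence
\[
\int_{\Sph^1}\ell^{1/2}\|h_w\|_{L^2}\,dw\le CV\sqrt{\log(1/\delta)} .
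\]
Lemma \ref{lem:atom} with $N=\log(1/\delta)$ completes the proof.
\end{proof}

\section{Bounded norm networks for functions in higher dimension}\label{sec:high}

In the plane, the right-hand side of \eqref{eq:plancherel} is infinite for the indicator of
a square. In dimension three it is a multiple of $\|u\|_{L^2}^2$. This gain is enough to
control the Hardy norm, and all higher dimensions can be reduced to dimension three.

\subsection{A Hardy space estimate for the Radon transform}

\begin{theorem}\label{thm:hardy}
There is an absolute constant $C$ such that, for all $d\ge3$, $m\ge1$ and
$u\in C_c^\infty(\Rd)$,
\[
\int_{\Sph^{d-1}}\|\partial_b^m\pi_wu\|_{H^1}\,dw
\le C\sqrt m\int_{\Sph^{d-1}}\|\partial_w^mu\|_{L^1}\,dw .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the case $d=3$ and $m=1$.}
Write $u=\sum_i\lambda_iu_i$ as in Lemma \ref{lem:boxing}. By \eqref{eq:plancherel},
\[
\int_{\Sph^2}\|\partial_b\pi_wu_i\|_{L^2}^2\,dw=8\pi^2\|u_i\|_{L^2}^2\le8\pi^2\ell_i^3 .
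\]
So, for almost every $w$, the distribution $\partial_b\pi_wu_i$ is an $L^2$ function. It has
mean zero and vanishes outside an interval of length $\sqrt3\,\ell_i$. Lemma \ref{lem:atom}
and the Cauchy--Schwarz inequality give
$\int_{\Sph^2}\|\partial_b\pi_wu_i\|_{H^1}\,dw\le C\ell_i^2$.

It follows that $\sum_i\lambda_i\partial_b\pi_wu_i$ converges in $H^1$ for almost every $w$.
Its limit in the sense of distributions is $\partial_b\pi_wu$. Hence
\begin{equation}\label{eq:three}
\int_{\Sph^2}\|\partial_b\pi_wu\|_{H^1}\,dw\le C\sum_i\lambda_i\ell_i^2\le C\|Du\|_{L^1(\R^3)}.
\end{equation}

\emph{Step 2: reduction to Step 1.}
Let $e,e',e''$ be orthonormal vectors in $\Rd$, and let $\delta=m^{-1/2}$. Let
$v\in C_c^\infty(\R^3)$ be the image of the measure $\partial_e^{m-1}u\,dx$ under the linear
map
\[
Lx=\big(\scal ex,\ \delta\scal{e'}x,\ \delta\scal{e''}x\big).
\]
The images under $L$ of $\partial_e^mu$, $\partial_{e'}\partial_e^{m-1}u$ and
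$\partial_{e''}\partial_e^{m-1}u$ are $\partial_1v$, $\delta\partial_2v$ and
$\delta\partial_3v$. Therefore
\begin{equation}\label{eq:Dv}
\|Dv\|_{L^1}\le\|\partial_e^mu\|_{L^1}
+\sqrt m\,\|\partial_{e'}\partial_e^{m-1}u\|_{L^1}
+\sqrt m\,\|\partial_{e''}\partial_e^{m-1}u\|_{L^1}.
\end{equation}
For $t\in\R^2$ with $|t|\le1$, put
\[
\xi=e+\delta t_1e'+\delta t_2e'',\qquad w(t)=\frac\xi{|\xi|},\qquad
\zeta(t)=\frac{(1,t)}{|(1,t)|}\in\Sph^2 .
\]
Then $\scal e{w(t)}^{-m}=|\xi|^m\le(1+\frac1m)^{m/2}\le2$, and
$\pi_\xi(\partial_e^mu)=\pi_{(1,t)}(\partial_1v)$. By \eqref{eq:intertwine} and the dilation
invariance of the Hardy norm,
\[
\|\partial_b^m\pi_{w(t)}u\|_{H^1}
\le2\|\pi_\xi(\partial_e^mu)\|_{H^1}
=2\|\pi_{\zeta(t)}(\partial_1v)\|_{H^1}
\le2\|\partial_b\pi_{\zeta(t)}v\|_{H^1}.
\]
The map $\zeta$ is injective, and its Jacobian is bounded below on the unit disc. So
\eqref{eq:three} gives
\begin{equation}\label{eq:cap}
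\int_{|t|\le1}\|\partial_b^m\pi_{w(t)}u\|_{H^1}\,dt\le C\|Dv\|_{L^1}.
\end{equation}

\emph{Step 3: averaging.}
Let $\mathbb E$ denote the average over a uniformly distributed orthonormal triple
$(e,e',e'')$. For each fixed $t$, the vector $w(t)$ is uniformly distributed on
$\Sph^{d-1}$. By \eqref{eq:Dv} and \eqref{eq:cap}, it remains to prove
\begin{equation}\label{eq:bernstein}
\mathbb E\,\|\partial_{e'}\partial_e^{m-1}u\|_{L^1}\le\mathbb E\,\|\partial_e^mu\|_{L^1}.
\end{equation}
Let $(e_\theta,e'_\theta)$ be the pair $(e,e')$ rotated through $\theta$ in its own plane.
For fixed $x$, the function $q(\theta)=\partial_{e_\theta}^mu(x)$ is a trigonometric
polynomial of degree at most $m$, and
$q'(\theta)=m\,\partial_{e'_\theta}\partial_{e_\theta}^{m-1}u(x)$. Bernstein's inequality in
$L^1$ \cite[Chapter X]{Zygmund} states that $\int_0^{2\pi}|q'|\le m\int_0^{2\pi}|q|$. We
integrate this over $x$ and apply $\mathbb E$. Since $(e_\theta,e'_\theta)$ has the same
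distribution as $(e,e')$, we obtain \eqref{eq:bernstein}.
\end{proof}

\subsection{Representational cost of Sobolev functions}

Theorem \ref{thm:hardy} gives the even-dimensional counterpart of the criterion in
\cite{AG}. All but one or two of the derivatives may be taken as powers of the Laplacian, and
the loss is then an absolute constant.

\begin{theorem}\label{thm:even}
Let $d\ge4$ be even and $p\in\N_0$. Let $m\ge1$ and $j\ge0$ be integers with $m+2j=d+p$. If
$f\in L^1(\Rd)$ and $D^m\Delta^jf$ is a finite measure, then
\[
R_p(f)\le C\sqrt m\;\frac{\gamma_d}{p!}
\int_{\Sph^{d-1}}\|\partial_w^m\Delta^jf\|_{\cM^1}\,dw ,
\]
where $C$ is an absolute constant. For odd $d$ the same estimate holds with $1$ in place of
$C\sqrt m$.
\end{theorem}

\begin{proof}
Let first $f\in C_c^\infty(\Rd)$. By \eqref{eq:intertwine},
\[
\partial_b^{d+p}\pi_wf=\partial_b^m\pi_w(\Delta^jf)=\pi_w(\partial_w^m\Delta^jf).
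\]
For odd $d$ the claim follows from Lemma \ref{lem:formula}. For even $d\ge4$ it follows from
Lemma \ref{lem:formula} and Theorem \ref{thm:hardy} with $u=\Delta^jf$.

By density and Lemma \ref{lem:basic}(i), the estimate extends to $W^{d+p,1}(\Rd)$. For
general $f$ we apply it to $f*\rho_\delta\in W^{d+p,1}(\Rd)$. Mollification does not increase
the right-hand side, so we may let $\delta\to0$ by Lemma \ref{lem:basic}(i).
\end{proof}

\begin{remark}
In even dimensions the assumption $m\ge1$ cannot be dropped. Suppose that $2j=d+p$, and let
$f$ be a fundamental solution of $\Delta^j$ multiplied by a cutoff equal to one near the
origin. Then $\pi_w\Delta^jf$ is a Dirac measure plus a test function. By Lemma
\ref{lem:test}, $\|\pi_w\Delta^jf\|_*=\infty$ for every $w$. Hence
$R_p(f*\rho_\delta)\to\infty$ as $\delta\to0$, by \eqref{eq:fefferman} and Fatou's lemma,
while $\|\Delta^j(f*\rho_\delta)\|_{L^1}$ stays bounded.
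\end{remark}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $p\in\N_0$.
\begin{enumerate}[(i)]
\item Let $k\in\N_0$ and $1\le q\le\infty$. There is a constant $C$ such that
\[
R_p(f)\le C\|D^kf\|_{L^q(\Rd)}\qquad\text{for all }f\in C_c^\infty(\Rd)
\]
if and only if $q=1$, $k=d+p$ and $d\ne2$.
\item Let $\Omega$ be $\Rd$ or a bounded Lipschitz domain in $\Rd$. Then
$R_p(f;\Omega)<\infty$ for every $f\in W^{d+p,1}(\Omega)$ if and only if $d\ne2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions in (i) are sufficient by Theorem \ref{thm:even} with $j=0$. Conversely,
assume the inequality and fix a test function $f\ne0$. Then $0<R_p(f)<\infty$.

Let $e$ be a unit vector and $f_{N,t}=\sum_{i=1}^Nf(\cdot-ite)$. If $\scal we\ne0$, the
projections of the summands are translates of one function, and their distances tend to
infinity with $t$. So Lemma \ref{lem:formula} and dominated convergence give
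$R_p(f_{N,t})\to NR_p(f)$ as $t\to\infty$. For large $t$ we also have
$\|D^kf_{N,t}\|_{L^q}=N^{1/q}\|D^kf\|_{L^q}$. Letting $N\to\infty$ gives $q=1$.

Replacing $f$ by $\lambda^{-p}f(\lambda\,\cdot)$ leaves the cost unchanged and multiplies
$\|D^kf\|_{L^1}$ by $\lambda^{k-p-d}$. Thus $k=d+p$. Finally, $d\ne2$ by Theorem
\ref{thm:plane}(i).

For (ii), every function in $W^{d+p,1}(\Omega)$ is the restriction of a function in
$W^{d+p,1}(\Rd)$, by Stein's extension theorem \cite[Chapter VI]{Stein}. The claim follows
from Theorem \ref{thm:even} if $d\ne2$, and from Theorem \ref{thm:plane}(ii) if $d=2$.
\end{proof}

For a compactly supported signed measure $\nu$ on $\Rd$ with $\nu(\Rd)=0$, define the
half-space discrepancy by $\disc(\nu)=\sup_{w,b}|\nu(\{x:\scal wx>b\})|$.

\begin{corollary}\label{cor:disc}
There is a constant $C_d$ such that
\[
\Big|\int f\,d\nu\Big|\le C_d\,\disc(\nu)\,\|D^df\|_{L^1}
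\]
for all such $\nu$ and all $f\in C_c^\infty(\Rd)$ if and only if $d\ne2$.
\end{corollary}

\begin{proof}
Mollification does not increase the discrepancy. So it suffices to consider
$\nu=\varphi\,dx$ with $\varphi\in C_c^\infty(\Rd)$ of mean zero. The function
$\Phi(w,b)=\int_{\scal wx>b}\varphi\,dx$ then belongs to $C_c(\SR)$, and its supremum norm is
$\disc(\nu)$. The difference $f-\mathtt H^0_\mu$ is constant almost everywhere if and only if
$\int f\varphi\,dx=\int\Phi\,d\mu$ for all such $\varphi$. By the Hahn--Banach and Riesz
theorems, $R_0(f)$ is therefore the least $M$ such that $|\int f\,d\nu|\le M\disc(\nu)$ for
all $\nu$. Now apply Theorem \ref{thm:main}(i) with $p=0$.
\end{proof}

\appendix
\part*{Appendix}

\section{Basic properties of the representational cost}\label{app:cost}

If $|\alpha|=p+1$, the derivative $\partial_x^\alpha$ of the integrand in \eqref{eq:net} is
$p!\,w^\alpha$ times the surface measure on the hyperplane $\scal wx=b$. By Fubini's
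theorem, $f-\mathtt H^p_\mu$ agrees on a domain $\Omega$ with an element of $\Pi_p$ if and
only if
\begin{equation}\label{eq:weakform}
\scal{\partial^\alpha f}\varphi=p!\int_{\SR}w^\alpha\,\Rdn\varphi\,d\mu
\qquad\text{for all }|\alpha|=p+1,\ \varphi\in C_c^\infty(\Omega).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
For (i), assume that the lower limit $M$ is finite. Along a subsequence, choose measures
$\mu_n$ that represent $f_n$ on $\Omega_n$, with $\|\mu_n\|_{\cM^1}\to M$. Passing to a
further subsequence, we may assume that they converge weak$^*$ to a measure $\mu$ with
$\|\mu\|_{\cM^1}\le M$. Every $\varphi\in C_c^\infty(\Omega)$ is supported in $\Omega_n$ for
large $n$, and $\Rdn\varphi\in C_c(\SR)$. So \eqref{eq:weakform} passes to the limit.

For (ii), note that
$\lambda^{-p}[\scal w{\lambda(x-x_0)}-b]_+^p=[\scal wx-b']_+^p$, where
$b'=b/\lambda+\scal w{x_0}$. The bijection $(w,b)\mapsto(w,b')$ preserves total variation.
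It transforms the solutions of \eqref{eq:weakform} for $f$ into those for $f_\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:formula}]
Fourier inversion in polar coordinates gives
\[
f(x)=\gamma_d\int_{\Sph^{d-1}}\big(|\partial_b|^{d-1}\Rdn f\big)(w,\scal wx)\,dw .
\]
Differentiating, we see that \eqref{eq:weakform} holds for the measure $\mu_f$ with density
$\frac{\gamma_d}{p!}\partial_b^{p+1}|\partial_b|^{d-1}\Rdn f$. Its total variation is the
right-hand side of \eqref{eq:formula}, which is finite by Lemma \ref{lem:atom}.

Let $\mu$ be any solution of \eqref{eq:weakform} on $\Rd$, and let $\check\mu$ be its image
under $(w,b)\mapsto(-w,-b)$. Put
\[
\nu=\tfrac12\big(\mu+(-1)^{p+1}\check\mu\big)-\mu_f .
\]
For $|\alpha|=p+1$ the finite measure $w^\alpha\nu$ is even. It annihilates $\Rdn\varphi$ for
all $\varphi\in C_c^\infty(\Rd)$, and hence for all Schwartz functions $\varphi$. By the
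slice identity, these transforms include every even function whose Fourier transform in $b$
lies in $C_c^\infty(\Sph^{d-1}\times(\R\setminus\{0\}))$. Such functions are dense among the
even functions in $C_0(\SR)$. So $w^\alpha\nu=0$ for all $|\alpha|=p+1$, and thus $\nu=0$. It
follows that $\|\mu_f\|_{\cM^1}\le\|\mu\|_{\cM^1}$.
\end{proof}

\section{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:atom}]
Assume $h\ne0$. Let $I$ be the interval, $b_0$ its centre, and $3I$ the concentric interval
of length $3\ell$. Since $h$ has mean zero,
$|\Hil h(b)|\le C\ell\|h\|_{L^1}|b-b_0|^{-2}$ outside $3I$. So the integral of $|\Hil h|$
over $\R\setminus3I$ is at most $C\|h\|_{L^1}$.

On $3I$ we integrate the distribution function. The operator $\Hil$ is of weak type $(1,1)$
and is an isometry of $L^2$. Hence, for $0<t_0<t_1$,
\[
\int_{3I}|\Hil h|\le3\ell t_0+C\|h\|_{L^1}\log\frac{t_1}{t_0}+\frac{\|h\|_{L^2}^2}{t_1}.
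\]
Take $t_0=N^{-1}\ell^{-1/2}\|h\|_{L^2}$ and $t_1=N^2t_0$. The last assertion follows with
$N=2$, since $\|h\|_{L^1}\le\ell^{1/2}\|h\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Choose a nonempty bounded open set $U\supset Z$ of measure at most $2^{1-J}$. Let $M$ be the
Hardy--Littlewood maximal operator. By the theorem of Coifman and Rochberg \cite{CR},
$\|\log M\mathbf 1_U\|_{\BMO}$ is bounded by an absolute constant. The same then holds for
\[
\phi_0=\big[J+2\log_2M\mathbf 1_U\big]_+ .
\]
We have $0\le\phi_0\le J$, and $\phi_0=J$ on $U$. Moreover, $\phi_0$ vanishes outside the
bounded set $\{M\mathbf 1_U>2^{-J/2}\}$. By the weak type inequality, this set has measure at
most $C2^{-J/2}$. So $\phi=\phi_0*\rho_\delta$ has all the required properties when $\delta$
is less than the distance from $Z$ to $\R\setminus U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:boxing}]
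For $k\in\mathbb Z$ let
\[
v_k=2^{-k}\sign(u)\min\big([\,|u|-2^k]_+,2^k\big).
\]
Then $|v_k|\le1$, $u=\sum_k2^kv_k$, and $\sum_k2^k\|Dv_k\|_{L^1}=\|Du\|_{L^1}$. By the coarea
formula there is $t\in(2^{k-1},2^k)$ such that the bounded open set $U_k=\{|u|>t\}$ has
perimeter at most $\|Dv_{k-1}\|_{L^1}$. The function $v_k$ vanishes outside $U_k$.

Consider the maximal dyadic cubes $Q$ with $|U_k\cap Q|>2^{-d-1}|Q|$. They are disjoint, they
cover $U_k$, and they satisfy $|Q|\le16\,|\supp u|$. By maximality,
$|U_k\cap Q|\le\frac12|Q|$. So the relative isoperimetric inequality bounds $\ell(Q)^{d-1}$
by a constant times the perimeter of $U_k$ in the interior of $Q$. Summing over the cubes,
\[
\sum_Q\ell(Q)^{d-1}\le C\|Dv_{k-1}\|_{L^1}.
\]
Furthermore, $\|D(v_k\mathbf 1_Q)\|_{\cM^1}\le\int_Q|Dv_k|+2d\,\ell(Q)^{d-1}$. We take the
functions $v_k\mathbf 1_Q$ as the pieces $u_i$, with coefficients $\lambda_i=2^k$. The stated
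estimate follows by summing over $k$. The series converges in $L^1$, because
$\sum_i\lambda_i|u_i|=|u|$.
\end{proof}

\end{document}
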